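# Does the Dempe–Dutta theorem on local solutions of bilevel programs need a stability theorem for multipliers?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a bilevel program whose lower level is convex and differentiable in the follower's variable, with jointly continuous constraints and gradients. Dempe and Dutta proved that, under Slater's condition, a feasible point is locally optimal if it is locally optimal, with every Lagrange multiplier, for the associated mathematical program with complementarity constraints (MPCC). Their proof rests on Robinson's stability theorem for multipliers. We give a short self-contained proof that uses neither this theorem nor a separate boundedness argument. It selects one convergent subsequence in a simplex and applies Slater's condition once, at the limit. Their results on global solutions, and on vertex multipliers under the constant rank condition, follow from the same lemma.

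**Keywords** Bilevel programming · Complementarity constraints · Fritz John conditions · Local and global optimum

**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

In a bilevel program a leader fixes a vector $x\in X\subseteq\mathbb R^n$, and a follower answers with a point of

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y):g(x,y)\le 0\}.\tag{1.1}$$

The optimistic leader solves

$$\min_{x,y}\{F(x,y):x\in X,\ y\in\Psi(x)\},\tag{1.2}$$

where $F,f,g_1,\dots,g_p:\mathbb R^n\times\mathbb R^m\to\mathbb R$. Our standing assumptions are the following:

- $f$ and the $g_i$ are differentiable in $y$, and convex in $y$ for each $x\in X$.
- $g$, $\nabla_yf$ and the $\nabla_yg_i$ are continuous in $(x,y)$.

This is the setting of Dempe and Dutta [4]. They use the continuity of $g$ without listing it, and Example 4.1 shows that it cannot be omitted. We say that *Slater's condition* holds at $x$ if some $\hat y$ satisfies $g_i(x,\hat y)<0$ for all $i$.

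Put $L(x,y,u):=f(x,y)+u^\top g(x,y)$ and

$$\Lambda(x,y):=\{u\ge0:\nabla_yL(x,y,u)=0,\ u^\top g(x,y)=0\}.$$

Writing the Karush–Kuhn–Tucker (KKT) conditions in place of the follower's problem gives the MPCC

$$\min_{x,y,u}\{F(x,y):x\in X,\ g(x,y)\le0,\ u\in\Lambda(x,y)\}.\tag{1.3}$$

A local solution of (1.3) need not yield a local solution of (1.2). The main theorem of [4], Theorem 3.2 there and here, gives a sufficient condition: if Slater's condition holds at $\bar x$, then a feasible point $(\bar x,\bar y)$ of (1.2) is locally optimal as soon as $(\bar x,\bar y,\bar u)$ is locally optimal for (1.3) for *every* $\bar u\in\Lambda(\bar x,\bar y)$.

The difficulty is to equip feasible points $(x^k,y^k)\to(\bar x,\bar y)$ with multipliers that have an accumulation point. In [4], and in the extension to several followers by Chaipunya et al. [3], this is obtained from Robinson's theorem on the upper semicontinuity of $\Lambda$ [10]. Related abstract hypotheses are the sequentially bounded constraint qualification of Luo et al. [8] and the inner semicompactness used by Benko and Mehlitz [1, Theorem 4.5]. These still have to be verified under Slater's condition.

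The closest argument known to us that is written out in full is that of Li et al. [7, Theorem 3.4], for a reformulation by Wolfe duality. Transferred to (1.3), it has four steps.

1. Extend the constraint qualification to nearby points. (This is assumed in [7].)
2. Apply the KKT theorem at each $(x^k,y^k)$ to obtain a multiplier $u^k$.
3. Prove that $\{u^k\}$ is bounded: otherwise normalize, select a subsequence, pass to the limit and contradict the constraint qualification.
4. Select another subsequence and pass to the limit again.

The classical estimate of multipliers by means of a Slater point can replace the argument in step 3, but all four steps remain.

Our proof removes a repetition in this scheme. The KKT theorem in step 2 is itself proved by finding Fritz John multipliers in a simplex, showing that the weight of the objective is positive, and dividing by that weight. Step 3 then undoes the division and repeats the positivity argument. We pass to the limit first and divide afterwards. Steps 1 and 3 disappear, and what remains is a proof of the KKT theorem with one passage to the limit inserted.

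The ingredients are classical, and only their arrangement is claimed as a contribution. The multiplier rule is due to John [5]. Lower-level Fritz John multipliers have been used in generalized semi-infinite optimization by Jongen et al. [6], and in a genericity analysis of bilevel programs by Bouza Allende and Still [2].

Section 2 contains the only lemma and treats global solutions. Local solutions are the subject of Sect. 3. Lemma 2.1 and the proof of Theorem 3.2 together form the whole proof of the main theorem, and they rely on no cited result. In Sect. 4 we examine the regularity assumptions.

## 2 Global optimal solutions

Let

$$\Delta:=\Big\{(\lambda_0,\lambda)\in\mathbb R_+\times\mathbb R^p_+:\ \lambda_0+\sum_{i=1}^p\lambda_i=1\Big\}.$$

The Fritz John system at $(x,y)$ is

$$\lambda_0\nabla_yf(x,y)+\sum_{i=1}^p\lambda_i\nabla_yg_i(x,y)=0,\qquad \lambda^\top g(x,y)=0.\tag{2.1}$$

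If $(\lambda_0,\lambda)\in\Delta$ solves (2.1) and $\lambda_0>0$, then $\lambda/\lambda_0\in\Lambda(x,y)$. The following two facts are textbook material, see e.g. [9]. We include their standard proofs.

**Lemma 2.1** *Let $x\in X$ and $y\in\Psi(x)$.*

*(a) System (2.1) has a solution in $\Delta$.*

*(b) If Slater's condition holds at $x$, every such solution has $\lambda_0>0$.*

*Proof* (a) Let $A$ consist of $\nabla_yf(x,y)$ and the gradients $\nabla_yg_i(x,y)$ of the active constraints. Let $d$ be a shortest vector in the convex hull of $A$. For $a\in A$, the function $\|d+t(a-d)\|^2$ is minimal on $[0,1]$ at $t=0$, so $a^\top d\ge\|d\|^2$. If $d\ne0$, a small step from $y$ in the direction $-d$ strictly decreases $f$ and all active $g_i$, and keeps the other $g_i$ negative. This contradicts $y\in\Psi(x)$. Hence $d=0$, which is (2.1) with $\lambda_i=0$ for the inactive constraints.

(b) If $\lambda_0=0$, the convex function $\lambda^\top g(x,\cdot)$ has value zero and gradient zero at $y$, so it is nowhere negative. But it is negative at a Slater point, because $\sum_{i=1}^p\lambda_i=1$. □

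This already gives Theorems 2.1 and 2.3 of [4].

**Theorem 2.2** *(a) Let $(\bar x,\bar y)$ be a global (local) optimal solution of (1.2), and let Slater's condition hold at $\bar x$. Then $\Lambda(\bar x,\bar y)\neq\emptyset$, and $(\bar x,\bar y,\bar u)$ is a global (local) optimal solution of (1.3) for each $\bar u\in\Lambda(\bar x,\bar y)$.*

*(b) Let Slater's condition hold at every $x\in X$. If $(\bar x,\bar y,\bar u)$ is a global optimal solution of (1.3), then $(\bar x,\bar y)$ is a global optimal solution of (1.2).*

*Proof* If $(x,y,u)$ is feasible for (1.3), then $y$ minimizes the convex function $L(x,\cdot,u)$. For every $z$ with $g(x,z)\le0$ we obtain

$$f(x,y)=L(x,y,u)\le L(x,z,u)\le f(x,z).\tag{2.2}$$

Thus the projection $(x,y,u)\mapsto(x,y)$ maps the feasible set of (1.3) into that of (1.2), and it preserves the objective value. By Lemma 2.1 its image contains every feasible point $(x,y)$ of (1.2) for which Slater's condition holds at $x$. Both assertions follow. □

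## 3 Local optimal solutions

We first show why the main theorem has to mention all multipliers. The phenomenon was found in [4, Example 3.1]. The following variant has constraints that are linear in $y$, and its exceptional multiplier can be prescribed.

**Example 3.1** Fix $\theta\in[0,1]$. Let $X=[0,1]$ and $F(x,y)=-x$, and let the follower solve

$$\min_{y\in\mathbb R^2}\{y_1^2+y_2+\theta xy_1:\ -y_2\le0,\ -y_2-xy_1\le0\}.$$

The point $(0,1)$ is a Slater point for every $x$. Since $f=y_1^2-(1-\theta)g_1-\theta g_2$, we have $f\ge0$ on the feasible set, with equality only at $y=0$. Hence $\Psi(x)=\{0\}$ for all $x$, and $(\bar x,\bar y)=(0,0)$ is not locally optimal for (1.2).

By (2.2), all feasible points of (1.3) have $y=0$. There both constraints are active, and

$$\nabla_yL(x,0,u)=\big(x(\theta-u_2),\ 1-u_1-u_2\big)^\top .$$

So $\Lambda(0,0)=\{u\ge0:u_1+u_2=1\}$, while $x>0$ forces $u=(1-\theta,\theta)$. Consequently $(0,0,u)$ is locally optimal for (1.3) for every $u\in\Lambda(0,0)$ except $u=(1-\theta,\theta)$.

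**Theorem 3.2** (Dempe and Dutta [4]) *Under the standing assumptions, let $(\bar x,\bar y)$ be feasible for (1.2) and let Slater's condition hold at $\bar x$. If $(\bar x,\bar y,\bar u)$ is a local optimal solution of (1.3) for every $\bar u\in\Lambda(\bar x,\bar y)$, then $(\bar x,\bar y)$ is a local optimal solution of (1.2).*

*Proof* Otherwise there are feasible points $(x^k,y^k)\to(\bar x,\bar y)$ of (1.2) with $F(x^k,y^k)<F(\bar x,\bar y)$. By Lemma 2.1(a), choose $(\lambda_0^k,\lambda^k)\in\Delta$ solving (2.1) at $(x^k,y^k)$. Along a subsequence these vectors converge to some $(\lambda_0,\lambda)\in\Delta$, which solves (2.1) at $(\bar x,\bar y)$ by continuity.

Lemma 2.1(b) gives $\lambda_0>0$, so $\bar u:=\lambda/\lambda_0\in\Lambda(\bar x,\bar y)$. For large $k$ we have $\lambda_0^k>0$, and the points $(x^k,y^k,\lambda^k/\lambda_0^k)$ are feasible for (1.3). They converge to $(\bar x,\bar y,\bar u)$ and have smaller objective values, contrary to the hypothesis. □

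The feasibility of $(\bar x,\bar y)$ is implicit in [4]. By (2.2), it holds automatically once some $(\bar x,\bar y,\bar u)$ is feasible for (1.3).

Note that Theorem 3.2 contains the KKT theorem under Slater's condition. Indeed, let $f$ and $g$ be independent of $x$, let $\bar y$ be a minimizer, and take $X=[0,1]$ and $F=-x$. Then $(0,\bar y)$ is feasible but not locally optimal, so $\Lambda(0,\bar y)$ cannot be empty. Every proof of Theorem 3.2 therefore yields the KKT theorem. The proof above adds to a proof of that theorem only the passage to the limit along one subsequence.

The *constant rank constraint qualification* holds at $(\bar x,\bar y)$ if, for each set $J$ of indices active at this point, the family $\{\nabla_yg_i(x,y):i\in J\}$ has constant rank near $(\bar x,\bar y)$. Under this condition, a particular choice of the Fritz John multipliers gives Corollary 3.3 of [4].

**Corollary 3.3** *Let $(\bar x,\bar y)$ be feasible for (1.2). Suppose that Slater's condition holds at $\bar x$ and that the constant rank constraint qualification holds at $(\bar x,\bar y)$. If $(\bar x,\bar y,\bar u)$ is a local optimal solution of (1.3) for every vertex $\bar u$ of $\Lambda(\bar x,\bar y)$, then $(\bar x,\bar y)$ is a local optimal solution of (1.2).*

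*Proof* In the proof of Theorem 3.2, choose each $(\lambda_0^k,\lambda^k)$ with as few nonzero components as possible. Passing to a further subsequence, assume that $J:=\{i\ge1:\lambda_i^k>0\}$ does not depend on $k$ and that all $\lambda_0^k$ are positive. It suffices to show that the resulting $\bar u$ is a vertex.

The constraints indexed by $J$ are active at $(x^k,y^k)$, and their gradients there are linearly independent. Otherwise $\sum_i\mu_i\nabla_yg_i(x^k,y^k)=0$ for some $\mu\in\mathbb R^p$ that vanishes outside $J$ and has a positive component. With $t:=\min\{\lambda_i^k/\mu_i:\mu_i>0\}$, the vector $(\lambda_0^k,\lambda^k-t\mu)$ is then a nonnegative, nonzero solution of (2.1) with fewer nonzero components. Rescaling it into $\Delta$ contradicts our choice.

By continuity, these constraints are active at $(\bar x,\bar y)$. By constant rank, their gradients are independent there too. Now $\bar u$ vanishes outside $J$. If it is the midpoint of $u',u''\in\Lambda(\bar x,\bar y)$, then both vanish outside $J$ and

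$$\sum_{i\in J}(u_i'-u_i'')\nabla_yg_i(\bar x,\bar y)=0 .$$

Hence $u'=u''$, and $\bar u$ is a vertex. □

Example 3.1 with $0<\theta<1$ shows that the vertices do not suffice without the constant rank condition.

## 4 Regularity

The proof of Theorem 3.2 uses no property of $F$ or $X$. Convexity and Slater's condition enter only through Lemma 2.1(b), at the single point $(\bar x,\bar y)$. They can therefore be replaced by the assumption that (2.1) has no solution in $\Delta$ with $\lambda_0=0$ at that point. This is the dual form of the Mangasarian–Fromovitz constraint qualification, which plays the corresponding role in [1,7].

The last example, adapted from [4, Example 2.4], shows that neither Slater's condition nor the continuity of $g$ can simply be deleted.

**Example 4.1** Let $X=[0,1]$ and $F(x,y)=-x$, and let the follower solve

$$\min_{y\in\mathbb R}\{xy:\ y^2-h(x)\le0\},$$

where $h(0)=c\in\{0,1\}$ and $h(x)=0$ for $x\ne0$. The data are convex in $y$, and the gradients $\nabla_yf=x$ and $\nabla_yg=2y$ are continuous. Since $0\in\Psi(x)$ for all $x\in X$, the point $(0,0)$ is feasible but not locally optimal for (1.2).

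For $x>0$ the follower's only feasible point is $y=0$, and $\nabla_yL(x,0,u)=x\ne0$. Thus all feasible points of (1.3) have $x=0$. It follows that $(0,0,u)$ is globally optimal for (1.3) for every $u$ in the nonempty set $\Lambda(0,0)$.

For $c=0$, the only hypothesis of Theorem 3.2 that fails is Slater's condition. For $c=1$, the only one that fails is the continuity of $g$.
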